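# Simultaneous All-Pay Auctions with Budget Constraints: An Exact Existence Criterion for Two Items, and Robust Non-Existence for More

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Qin and Wang studied two players with hard budgets who compete in simultaneous all-pay auctions under complete information. They gave a characterization for one item and constructions for two and three items, and they asked whether equilibria exist for more. We keep their model and their tie-breaking rule, and obtain three results.

1. For two items, we give an explicit necessary and sufficient condition for a Nash equilibrium to exist, valid for all budgets and all valuations. We construct an equilibrium whenever it holds.
2. For any number of items, we give such a condition when the budgets are equal, both players value one item above all the others combined, and their values for the others are proportional.
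3. For every $n\ge2$, we exhibit a nonempty open set of budgets and valuations on which the $n$-item auction has no mixed Nash equilibrium.

Existence can fail even with two items and common values. This corrects an earlier existence claim.

## 1 Introduction

Many competitions are fought on several fronts from a single purse. A party divides its funds among districts, and a firm divides its research budget among patent races. The money is lost whatever the outcome, and money that is not spent keeps its value. Simultaneous all-pay auctions with budgets are the basic model of such situations.

The work closest to ours is that of Liu, Qin and Wang [2025], whom we cite as LQW. Their Theorem 1 describes the equilibria for one item. For two items, they propose joint distributions when the budgets differ and when the game is fully symmetric. For three items, they treat common values and large budgets. Earlier, Kvasov [2007] and Roberson and Kvasov [2012] studied identical items.

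The main difficulty is that the single-item equilibria need not fit together within a budget. When they do not, the marginal distributions must change, and it is not clear in advance what form they take. Payoffs are also discontinuous at ties, and a player who has spent her whole budget cannot break one tie without lowering another bid. To decide existence we must therefore control all mixed strategies, including those with atoms or singular parts.

### 1.1 Our contribution

All results concern two players and the tie-breaking rule of LQW.

- For two items and unequal positive budgets, Theorem 1 decides existence in every case. Outside an explicit region, which we call *tight*, the single-item equilibria can be combined. Inside it, the answer depends on how the players rank the items. Strictly opposite rankings admit no equilibrium. Under the same strict ranking, existence is decided by one piecewise linear equation and two inequalities.
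- For two items and equal budgets, Theorem 2 decides existence in every case. Theorem 3 extends its criterion to $n$ items, when one item is dominant for both players and the other values are proportional.
- For every $n\ge 2$, Theorem 4 gives a nonempty open set of games without an equilibrium. So the existence question of LQW has a negative answer, even for generic parameters.

### 1.2 Related work

The auction without budgets was solved by Hillman and Riley [1989] and Baye et al. [1996]. Our Lemma 2 adapts the usual argument against gaps from that literature. Che and Gale [1998] analyzed one item with a common bid cap, and Szech [2015] studied the role of tie-breaking there. The equilibria with two atoms at the cap in our Theorem 3 follow the pattern of Che and Gale.

In the Colonel Blotto game, bids cost nothing. Gross and Wagner [1950] and Macdonell and Mastronardi [2015] solved it for two battlefields. Steps whose length is the budget difference, with geometrically changing weights, go back to that work, and they reappear in Lemma 8. For more battlefields, Perchet et al. [2022] couple the marginals of Kovenock and Roberson [2021] by means of joint mixability [Wang and Wang, 2016]. Bichler and Ghosh [2026] make these couplings explicit. They also point out that the hypotheses of general existence theorems can fail in Blotto games.

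Non-existence is known in other models. Sion and Wolfe [1957] gave a Blotto game with a head start that has no value. Ghosh [2015] proved non-existence for two simultaneous first-price auctions with private values and a common budget. To our knowledge, no exact criterion was known for all-pay auctions with two heterogeneous items and hard budgets.

## 2 Preliminaries

There are two players and $n$ items. Player $i$ has budget $B_i$ and value $v_{ij}>0$ for item $j$. We write $o$ for the opponent of $i$. Player $i$ chooses $x\in\mathbb R^n_{\ge0}$ with $\sum_jx_j\le B_i$. She pays all her bids and receives the items on which her bid is higher. Let

$$B=\min\{B_1,B_2\},\qquad L_j=\min\{B,v_{1j},v_{2j}\}.$$

The tie-breaking rule of LQW is as follows.

- A tie at level $L_j$ on item $j$ goes to player $i$ if $\min\{B_i,v_{ij}\}>L_j$.
- Every other tie is split evenly.

If $B=0$, zero bids form an equilibrium, so we assume $B>0$ throughout. When the budgets differ, $s$ is the richer player, $w$ is the poorer player, and $d=B_s-B_w$. For $n\ge2$ put

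$$a_i=v_{i1},\qquad b_i=\sum_{k\ge2}v_{ik},\qquad \kappa_i=a_i/b_i .$$

We write $|A|$ for Lebesgue measure, $t_+$ for $\max\{t,0\}$, and $U$ for a uniform variable on $[0,1]$, drawn independently by each player.

A mixed strategy is a random feasible vector $X_i$. Let $g_{ij}(t)$ be player $i$'s expected utility on item $j$ from the bid $t$, and let

$$G_{ij}(t)=v_{ij}P(X_{oj}\le t)-t,\qquad m_{ij}(t)=v_{ij}P(X_{oj}=t).$$

Then $G_{ij}(t-)\le g_{ij}(t)\le G_{ij}(t)$, where $G_{ij}(0-)=0$. The bid $t$ is *tied* if $m_{ij}(t)>0$. It is a *common atom* if both players' bids on item $j$ have an atom there.

Consider an equilibrium with utilities $u_i$. Raising all coordinates slightly shows that

$$\sum_jG_{ij}(x_j)\le u_i\quad\text{whenever}\quad\sum_jx_j<B_i.\tag{1}$$

Lowering one coordinate shows that every best response $x$ satisfies

$$g_{ij}(x_j)\ge0,\qquad g_{ij}(x_j)\ge G_{ij}(t)\quad\text{for }0\le t<x_j.\tag{2}$$

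In particular, no coordinate of a best response exceeds $B$. A best response is *typical* if each of its tied coordinates is a common atom. There are only countably many atoms, so $X_i$ is typical almost surely.

**Example.** Let the budgets be $3$ and $2$, and let both players value two items at $6$ and $3$. Theorem 3 of LQW asserts that an equilibrium exists. However, its strategy for $s$ uses the vectors $(t,2)$ with $0\le t\le2$, and these are infeasible for $t>1$. Theorem 1 below shows that this game has no equilibrium.

## 3 Nash Equilibrium Bids on a Single Item

In this section we fix an equilibrium of the $n$-item game and describe the bids on one item. All proofs are in the Appendix. We begin with ties.

**Lemma 1.**

(a) *A common atom on item $j$ is smaller than both values of that item. Hence a tie at a common atom is split evenly, unless it is at $B$ and the budgets differ, in which case $s$ wins.*

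(b) *Suppose a typical vector has a tied coordinate smaller than $B$. Then it spends the whole budget, and all its positive coordinates are tied.*

(c) *If, in addition, no coordinate equals $B$, then it has exactly two positive coordinates. These are its only tied coordinates, and their weights $m_{ij}(x_j)$ are equal.*

Next, below $B$ the two players randomize over the same interval.

**Lemma 2.** *For each item $j$ there is $h_j\in[0,L_j]$ such that, for both players, $P(h_j<X_{ij}<B)=0$ and $G_{ij}$ is nondecreasing on $[0,h_j]$. In particular, $P(r<X_{ij}<t)\ge(t-r)/v_{oj}$ for $0\le r<t\le h_j$.*

**Lemma 3.** *If the budgets differ, then $h_j>0$, all bids on item $j$ lie in $[0,h_j]$ almost surely, and $0$ is not a common atom.*

With equal budgets there can be a gap between $h_j$ and an atom at $B$. Take one item, $B_1=B_2=2$ and values $4$ and $3$. Let player 1 use density $1/3$ on $(0,1)$ and mass $2/3$ at $2$. Let player 2 use mass $1/4$ at $0$, density $1/4$ on $(0,1)$ and mass $1/2$ at $2$. This is the equilibrium of Che and Gale [1998], with utilities $1$ and $0$. Proposition 1 of LQW offers this instance as an example of non-existence, so that example is not valid.

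## 4 Nash Equilibrium with Two Items

Let $n=2$, so that $(a_i,b_i)=(v_{i1},v_{i2})$. We first treat unequal budgets. Label the items so that $\kappa_w\ge1$, and so that $\kappa_s\ge1$ if $\kappa_w=1$.

In an equilibrium, let $H_{ij}(t)=G_{ij}(\min\{t,h_j\})$. This function is nondecreasing. The next lemma says that a player's gains on the two items mirror each other.

**Lemma 4.** *In every equilibrium,*

$$H_{i1}(t)+H_{i2}((B_i-t)-)=u_i\qquad(0\le t<B_i).\tag{3}$$

*Player $w$ has no atom at $B$, and there are no common atoms.*

Let $e_i$ be the Stieltjes measure of $H_{i2}$ on $(0,B_i)$. By (3), for Borel sets $A\subset(0,B)$,

$$a_iP(X_{o1}\in A)=|A\cap(0,h_1)|+e_i(B_i-A),\qquad b_iP(X_{o2}\in A)=|A\cap(0,h_2)|+e_i(A).\tag{4}$$

Thus $e_i$ records the mass that the opponent uses beyond the uniform densities. To record where a budget is slack, define the right-continuous function

$$\Psi_i(\tau)=P(X_{i2}\le\tau)-P(X_{i1}\ge B_i-\tau)\qquad(0\le\tau<B_i).$$

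By (4), the increments of these functions are

$$\mathrm d\Psi_s(A)=\frac{|A\cap(0,h_2)|+e_w(A)}{b_w}-\frac{|A\cap(B_s-h_1,B_s)|+e_w(A-d)}{a_w},\qquad A\subset(d,B),\tag{5}$$

$$\mathrm d\Psi_w(A)=\frac{|A\cap(0,h_2)|+e_s(A)}{b_s}-\frac{|A\cap(B-h_1,B)|+e_s(A+d)}{a_s},\qquad A\subset(0,B).\tag{6}$$

The following two lemmas turn equilibrium into a complementarity condition between $e_i$ and $\Psi_i$.

**Lemma 5.** *In every equilibrium $\Psi_i\ge0$, and $e_i$ is concentrated on*

$$Z_i=\{\tau\in(0,B_i):\Psi_i(\tau)=\Psi_i(\tau-)=0\}.$$

*Moreover, $Z_i\subset(B_i-h_1,h_2)$.*

**Lemma 6.** *Let $h_1,h_2\in(0,B]$, and let $e_i$ be a finite measure on $(B_i-h_1,h_2)$, with $e_s$ atomless. Suppose that four probability laws on $[0,B]$ satisfy (4) and the following conditions.*

- *Zero is not a common atom, $w$ has no atom at $B$, and $s$ has an atom at $B$ on item $j$ only if $h_j=B<v_{sj}$.*
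- *For both players, $\Psi_i\ge0$ everywhere and $\Psi_i=0$ at $e_i$-almost every point.*

*Then coupling each player's two bids countermonotonically gives a Nash equilibrium.*

We now solve this condition. Define the piecewise linear functions

$$\eta(\theta)=d+\theta+\frac{B-\theta}{\kappa_w},\qquad E_i(\theta)=\int_0^\theta\big(\kappa_i^{\lceil\tau/d\rceil}-1\big)\,\mathrm d\tau .$$

Call the game *tight* if

$$d<B<a_s,\qquad b_w>\eta(0),\qquad b_s>\min\{B,\eta(0)\}.\tag{7}$$

In a tight game with $\kappa_s>1$, consider the equation

$$E_s(\theta)=\min\big\{a_s-B,\ b_s-\min\{B,\eta(\theta)\}\big\}.\tag{8}$$

Its left side increases strictly from $0$ to infinity. Its right side is nonincreasing and is positive at $0$. So it has a unique root $\theta>0$. The conditions that matter are

$$\theta\le B-d,\qquad b_w\ge E_w(\theta)+\max\{\eta(\theta),\ b_s-E_s(\theta)\}.\tag{9}$$

**Lemma 7.** *Let $\kappa_w>1$. In every equilibrium, at least one of the following holds:*

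(i) *$e_s=e_w=0$ and the game is not tight;*

(ii) *$a_s=b_s=B$;*

(iii) *the game is tight, $\kappa_s>1$, and the root of (8) satisfies (9).*

**Lemma 8.** *Suppose that the game is tight, $\kappa_s>1$, and the root $\theta$ of (8) satisfies (9). Define marginals by (4) and the following data.*

- *$h_1=B$ and $h_2=b_s-E_s(\theta)$.*
- *For $0<\tau<\theta$, the measure $e_s$ has density $\kappa_s^{\lceil\tau/d\rceil}-1$ at $\tau+d$, and $e_w$ has density $\kappa_w^{\lceil(\theta-\tau)/d\rceil}-1$ at $\tau$. They have no other mass.*
- *On item 1, player $s$ puts mass $z=(h_2-\eta(\theta))_+/b_w$ at $0$ and her remaining mass at $B$.*
- *On item 2, player $s$ puts mass $\pi=(\eta(\theta)-h_2)_+/b_w$ at $B$ and her remaining mass at $0$.*
- *Player $w$ puts her remaining mass at $0$.*

*Their countermonotone couplings form a Nash equilibrium.*

By the *single-item marginals* we mean those of Theorem 1, Case (3), of LQW. In them, $X_{ij}$ has density $1/v_{oj}$ on $(0,L_j)$. Player $w$ puts her remaining mass at $0$. Player $s$ puts hers at $B$ if $v_{sj}>B$, and at $0$ otherwise. Lemmas 4 to 8 lead to our main theorem.

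**Theorem 1.** *Let $n=2$ and $0<B_w<B_s$, with the items labeled as above.*

**Case (1):** *If the game is not tight, there is a Nash equilibrium with the single-item marginals. If also $\kappa_w>1$ and $B\notin\{a_s,b_s\}$, every equilibrium has these marginals.*

**Case (2):** *If the game is tight and $\kappa_w=1$, a Nash equilibrium exists.*

**Case (3):** *If the game is tight and $\kappa_w>1\ge\kappa_s$, no Nash equilibrium exists.*

**Case (4):** *If the game is tight and $\kappa_w,\kappa_s>1$, a Nash equilibrium exists if and only if the root $\theta$ of (8) satisfies (9). If also $\theta<B-d$, every equilibrium has the marginals of Lemma 8.*

In the Example, $B=2$, $d=1$, $\kappa_s=\kappa_w=2$ and $\eta(\theta)=2+\theta/2$. The game is tight and $\theta=1$. The second inequality in (9) reads $3\ge7/2$, so there is no equilibrium. With budgets $5$ and $4$ and common values $8$ and $4$, the game is again tight, but $\theta=2/3$ and (9) holds. In that game each of the four equilibrium densities doubles on an interval of length $2/3$.

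We turn to equal budgets. For any $n\ge2$, call item 1 *dominant* if $a_i>b_i$ for both players. In that case put

$$D=\min_i(a_i-b_i),\qquad\beta=\min_ib_i,\qquad\kappa=\min_i\kappa_i .$$

Call $B$ *admissible* if $B\le D/2$, or $B\ge D+\beta$, or there is $\rho\in(0,\beta)$ with

$$2(B-\kappa\rho)=(\kappa_1-1)(b_1-\rho)=(\kappa_2-1)(b_2-\rho).\tag{10}$$

If $(a_1,b_1)=(a_2,b_2)$, every $B$ is admissible, since $\rho=(2B-D)/(\kappa+1)$ works for $D/2<B<D+\beta$. Otherwise the last equality in (10) has at most one solution, so at most one $B$ in this interval is admissible.

**Theorem 2.** *Let $n=2$ and $B_1=B_2=B$. If the players do not strictly prefer the same item, a Nash equilibrium exists. If both strictly prefer item 1, a Nash equilibrium exists if and only if $B$ is admissible.*

## 5 Nash Equilibrium with $n$ Items

We first record when the equilibria without budgets survive. The next statement contains the existence assertion of LQW's three-item theorem. It follows directly from a known mixability result, and we include it for use in Theorem 3.

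**Proposition 1.** *Let $\ell_j=\min\{v_{1j},v_{2j}\}$. There is an equilibrium in which every $X_{ij}$ has density $1/v_{oj}$ on $(0,\ell_j)$ and its remaining mass at $0$ if and only if*

$$B_i\ge\max\Big\{\max_j\ell_j,\ \sum_j\frac{\ell_j^2}{2v_{oj}}\Big\}\qquad(i=1,2).$$

For smaller budgets we separate item 1 from the others. Consider an equilibrium in which all bids on each item $k\ge2$ lie in $[0,h_k]$. By Lemma 2, the maximum of $G_{ik}$ is $M_{ik}=v_{ik}-h_k$. Let $t_{ik}\le h_k$ be its least maximizer, and put

$$T_i=\sum_{k\ge2}t_{ik},\qquad h=\sum_{k\ge2}h_k,\qquad\gamma_i=G_{i1}(0).$$

A vector $x$ is *maximal on item $k$* if $g_{ik}(x_k)=M_{ik}$. This requires $x_k\ge t_{ik}$.

**Lemma 9.** *Suppose also that $P(X_{i1}<B)>0$ for both players. Then $u_i\le\gamma_i+b_i-h$. If $h<B$, then:*

- *$u_i=\gamma_i+b_i-h$;*
- *$G_{i1}(t)\le\gamma_i$ for $t<B_i-T_i$;*
- *every best response with $x_1<B_i-T_i$ is maximal on all items $k\ge2$.*

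With equal budgets, this lemma extends the criterion of Theorem 2.

**Theorem 3.** *Let $n\ge2$ and $B_1=B_2=B$, and let item 1 be dominant.*

**Case (1):** *If $v_{1k}/v_{2k}$ is the same for all $k\ge2$, a Nash equilibrium exists if and only if $B$ is admissible.*

**Case (2):** *Otherwise, no Nash equilibrium exists for any $B$ in the nonempty interval*

$$\frac D2<B\le\min_i\frac{a_i(a_i-b_i)}{a_i+b_i}.$$

So for every profile of values with a dominant item, other than common values, there is an interval of equal budgets without an equilibrium. Our last theorem shows that non-existence does not depend on any coincidence among the parameters.

**Theorem 4.** *Let $n\ge2$ and $0<B_w<B_s$. Put $q=B/(2v_{s1})$ and $\delta=\sum_{k\ge3}v_{wk}$. No Nash equilibrium exists if*

$$\begin{gathered}2\max\{d,\delta\}<v_{w2}<B/3,\qquad v_{w1}>2B,\qquad v_{s1}>B+2\sum_{k\ge3}v_{sk},\\ q\,v_{s2}>v_{s1}+v_{w2},\qquad q\,v_{sk}>2v_{wk}\quad(k\ge3).\end{gathered}\tag{11}$$

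*For every $n\ge2$, these inequalities define a nonempty open subset of the parameter space $\mathbb R_{>0}^{2n+2}$.*

## 6 Conclusion and Future Works

Under the tie-breaking rule of LQW, we have determined exactly which two-item games have a Nash equilibrium. For every larger number of items, existence fails on an open set of games. Our exact criterion for $n\ge3$ covers only equal budgets with a dominant item and proportional remaining values, and a general criterion remains open. Our non-existence proofs also use the tie-breaking rule. It would be interesting to know whether some other explicit rule always gives an equilibrium.

# APPENDIX

## A Missing proofs in Section 3

### Proof of Lemma 1

(a) Suppose a common atom satisfies $t\ge v_{ij}$. The rule does not award this tie to $i$, because that would need $v_{ij}>L_j=t$. Hence $g_{ij}(t)<v_{ij}-t\le0$, contrary to (2). The second statement now follows from the rule.

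(b) The tie is split evenly, so a small raise gains a fixed positive amount. Unspent budget could pay for this raise. So could an untied positive coordinate, since $g$ is continuous there.

(c) All coordinates are below $B$ and they sum to $B_i\ge B$, so at least two are positive. All ties are split evenly. Lower one positive coordinate $k$ slightly and raise all the others. This is not profitable, so

$$m_{ik}(x_k)\ge\sum_{l\ne k}m_{il}(x_l).$$

Apply this to two positive coordinates. Their weights are equal and all other weights vanish. By (b), no other coordinate is positive. ∎

### Proof of Lemma 2

Fix $j$, and let $w$ be a player with budget $B$. Call $t\in(0,B]$ a *record* for $i$ if $G_{ij}(t-)\ge G_{ij}(r)$ for all $r\in[0,t)$. A record for $i$ forces $P(r<X_{oj}<t)>0$ for every $r<t$.

By (2), an untied positive coordinate of a best response is a record. A tied coordinate $x_j\in(0,B)$ of a typical vector of $w$ is a record too. Indeed, no coordinate of this vector equals $B$, so Lemma 1(c) gives

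$$u_w=G_{wj}(x_j-)+\sum_{l\ne j}G_{wl}(x_l).$$

Now apply (1) with $x_j$ replaced by $r<x_j$.

By (2), a positive coordinate of a best response lies in the support of the opponent's bid. Hence the two supports have the same intersection $S$ with $(0,B)$. Let $h_j=\sup S$, with $h_j=0$ if $S$ is empty.

Suppose that $t\in S$ and $(r,t)\cap S=\emptyset$ for some $0<r<t$. Then $t$ is a record for neither player. So $w$ has no atom at $t$. The bid $t$ is then untied for the other player, who therefore has no atom there either. It follows that $G_{wj}$ is continuous at $t$, and that records of $w$ approach $t$ from above. This makes $t$ a record for $w$, a contradiction. Thus $(0,h_j)\subset S$.

The records of $w$ are now dense in $(0,h_j)$. Since $G_{wj}$ is right-continuous and jumps only upward, it is nondecreasing on $[0,h_j]$. The other player's law therefore dominates a positive multiple of Lebesgue measure there. Her untied best-response bids are then dense, and the same argument applies to her. Finally, $G_{ij}(h_j)\ge G_{ij}(0)\ge0$ gives $h_j\le v_{ij}$. ∎

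### Proof of Lemma 3

If $w$ has an atom at $B$, then $g_{wj}(B)=G_{wj}(B-)$ by Lemma 1(a), so $B$ is a record for $w$. If only $s$ has an atom at $B$, that bid is untied and is a record for $s$. In both cases $h_j=B$. Hence all bids lie in $[0,h_j]$.

Suppose $0$ is a common atom on item $j$, and take a typical vector of $w$ with $x_j=0$. By Lemma 1(c), some coordinate $x_k$ equals $B$. Since $g_{wk}(B)=G_{wk}(B-)$, moving a small amount from item $k$ to item $j$ is profitable. This is a contradiction. So $0$ is not a common atom, and therefore $h_j>0$. ∎

## B Missing proofs in Section 4

### Proof of Lemma 4

By (1), the left side of (3) is at most $u_i$. For the reverse inequality, note that every best response satisfies $u_i\le H_{i1}(x_1)+H_{i2}(x_2)$. If $t<h_1$, take best responses with $x_1$ decreasing strictly to $t$. They have $x_2<B_i-t$. If $t\ge h_1$, take any best response with $x_2<B_i-t$, which exists by Lemmas 2 and 3. This proves (3). The same argument applies with the items exchanged.

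Suppose that $w$ has an atom at $B$, say on item 1. Then $h_1=L_1=B$, and $G_{s1}(B-)\ge0$ gives $v_{s1}>B$. So $s$ wins the tie at $B$. By (3),

$$m_{s2}(d)=m_{s1}(B)>0,\qquad d\le h_2,\qquad u_s=G_{s1}(B)+G_{s2}(d-).$$

Since $G_{s2}(d-)\ge0$ and $w$ has an atom at $d$, we have $v_{s2}>d$. Thus $\min\{B_s,v_{s2}\}>d$, and $s$ receives at least half of the tie at $d$. The vector $(B,d)$ then earns more than $u_s$, a contradiction.

Suppose finally that $t$ is a common atom, say on item 1. Every common atom lies in $(0,B)$. Apply Lemma 1(b) to a typical vector of $s$ with $x_1=t$. It shows that $B_s-t$ is a common atom on item 2. Apply it again to a typical vector of $w$ with $x_2=B_s-t<B$. It shows that $t-d$ is a positive common atom on item 1. This cannot be repeated indefinitely. ∎

### Proof of Lemma 5

By feasibility, $\Psi_i(\tau)=P(X_{i2}\le\tau<B_i-X_{i1})\ge0$.

A typical vector $x$ is untied by Lemma 4, and it has $x_1<B_i$. Thus $u_i=H_{i1}(x_1)+H_{i2}(x_2)$, and (3) gives $e_i((x_2,B_i-x_1))=0$. The endpoints are not atoms of $e_i$, because $x$ is untied. By Fubini's theorem,

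$$\int P(X_{i2}\le\tau\le B_i-X_{i1})\,e_i(\mathrm d\tau)=0.$$

The integrand bounds both $\Psi_i(\tau)$ and $\Psi_i(\tau-)$, so $e_i$ is concentrated on $Z_i$.

For $h_2\le\tau<B_i$ we have $\Psi_i(\tau)=P(X_{i1}<B_i-\tau)>0$. For $0<\tau\le B_i-h_1$ we have $\Psi_i(\tau-)=P(X_{i2}<\tau)>0$. ∎

### Proof of Lemma 6

The variables $X_{i2}$ and $B_i-X_{i1}$ are coupled by their quantiles, and $\Psi_i$ is the difference of their distribution functions. Hence $X_{i2}\le B_i-X_{i1}$ almost surely, and $P(X_{i2}\le\tau<B_i-X_{i1})=\Psi_i(\tau)$. By Fubini's theorem, $e_i([X_{i2},B_i-X_{i1}))=0$ almost surely.

Each law has mass one, so (4) gives $h_j\le L_j$. The atoms of $e_w$ produce ties strictly below $h_j$, and these are split evenly. Ties with an atom at $B$ go to $s$. So for every feasible $x$,

$$g_{i1}(x_1)\le G_{i1}(0)+e_i((B_i-x_1,B_i))+\tfrac12e_i(\{B_i-x_1\}),$$

$$g_{i2}(x_2)\le G_{i2}(0)+e_i((0,x_2))+\tfrac12e_i(\{x_2\}).$$

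The sum is at most $G_{i1}(0)+G_{i2}(0)+e_i((0,B_i))$. There are no common atoms, so $X_i$ is almost surely untied. Since also $X_{ij}\le h_j$, the first paragraph shows that $X_i$ attains this bound almost surely. ∎

### Proof of Lemma 7

**Step 1: if $e_s=e_w=0$, the game is not tight.** Suppose it is tight. Since $a_s>B$, player $w$ has an atom at $0$ on item 1. So $s$ has none, and $P(X_{s1}=B)\ge1-B/a_w$. Feasibility gives $P(X_{s2}>d)\le B/a_w$.

If $s$ has no atom at $0$ on item 2, then $P(X_{s2}>d)\ge1-d/b_w$, and so $b_w\le\eta(0)$. Otherwise $w$ has no atom there, and $h_2=b_s\le B$. Then $P(X_{s2}>d)\ge(b_s-d)/b_w$, and so $b_s\le\eta(0)$. Both outcomes contradict (7).

**Step 2: if $\kappa_s<1$, then $e_s=e_w=0$.** Let $\tau\in Z_s$. For small $\varepsilon>0$ we have $\mathrm d\Psi_s((\tau-\varepsilon,\tau))\le0$. Since $a_w>b_w$, equation (5) forces $e_w((\tau-d-\varepsilon,\tau-d))>0$. So $Z_w$ has a point below $\tau-d$.

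Now let $\tau'\in Z_w$. For small $\varepsilon>0$ we have $\mathrm d\Psi_w((\tau',\tau'+\varepsilon])\ge0$. Since $a_s<b_s$, equation (6) forces $e_s((\tau',\tau'+\varepsilon])>0$. So $Z_s$ has points arbitrarily close to $\tau'$.

Thus each $\tau\in Z_s$ yields another point of $Z_s$ below $\tau-d$. Hence $Z_s$ is empty, and then so is $Z_w$.

From now on, let $\kappa_s\ge1$.

**Step 3: once $\Psi_w$ is positive, it stays positive.** Let $\Psi_w(\sigma)>0$, and let $[\sigma,\tau^*)$ be the longest interval starting at $\sigma$ on which $\Psi_w>0$. Then $e_w((\sigma,\tau^*))=0$. By (5), $\Psi_s$ increases strictly on $[\sigma+d,\min\{\tau^*+d,h_2\})$. Hence $Z_s$ does not meet $(\sigma+d,\tau^*+d]$, and $e_s$ vanishes there.

Suppose $\tau^*<B$. If $\tau^*<h_2$, then (6) gives $\Psi_w(\tau^*)\ge\Psi_w(\sigma)>0$. If $\tau^*\ge h_2$, then $\Psi_w(\tau^*)>0$ by the proof of Lemma 5. In either case right-continuity contradicts the choice of $\tau^*$. So $\tau^*=B$.

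Let $\theta=\inf\{\sigma:\Psi_w(\sigma)>0\}$, with $\theta=B$ if this set is empty. Then $\Psi_w=0$ on $[0,\theta)$. The measure $e_w$ is concentrated on $(0,\theta]$, and $e_s$ is concentrated on $(d,d+\theta]$. If $\theta=0$, Step 1 gives (i). Assume $\theta>0$.

**Step 4: the measure $e_s$.** Since $\Psi_w=0$ on $[0,\theta)$, we have $P(X_{w2}=0)=0$, $h_1=B$ and $\theta\le h_2$. Write $\nu_i(A)=|A|+e_i(A)$. By (6),

$$\nu_s(A+d)=\kappa_s\nu_s(A)\qquad\text{for }A\subset(0,\theta).$$

On $(0,d]$, $\nu_s$ is Lebesgue measure. By induction, $\nu_s$ is absolutely continuous on $(0,d+\theta)$, with density $\kappa_s^{\lceil\tau/d\rceil}$ at $\tau+d$ for $0<\tau<\theta$. An atom of $e_s$ at $\theta+d$ would make $\Psi_w$ jump below zero at $\theta$. So $e_s$ has total mass $E_s(\theta)$. The total masses of $w$'s two marginals give

$$h_2=b_s-E_s(\theta),\qquad a_sP(X_{w1}=0)=a_s-B-E_s(\theta).\tag{12}$$

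If $\kappa_s=1$, then $a_s=b_s=h_2\le B=h_1\le a_s$, which is (ii). Assume $\kappa_s>1$.

**Step 5: the measure $e_w$.** Now $e_s$ has positive density on $(d,d+\theta)$. By Lemma 5 and right-continuity, $\theta+d\le h_2\le B$ and $\Psi_s=0$ on $[d,d+\theta)$. By (5),

$$\nu_w(A)=\kappa_w\nu_w(A+d)\qquad\text{for }A\subset(0,\theta).$$

Let $\omega=e_w(\{\theta\})$. By downward induction, $e_w$ consists of the density in Lemma 8 and atoms of size $\omega\kappa_w^k$ at the points $\theta-kd>0$, $k\ge0$. If $\theta+d<B$, then $\Psi_s$ jumps from $0$ by $-\omega/a_w$ at $\theta+d$, so $\omega=0$.

Put $z=P(X_{s1}=0)$ and $\pi=P(X_{s2}=B)$. The equation $\Psi_s((\theta+d)-)=0$ says that $P(X_{s2}\ge\theta+d)=P(X_{s1}\le B-\theta)$. By (4), this is

$$h_2+b_w\pi=\eta(\theta)+b_wz+\omega/\kappa_w.\tag{13}$$

**Step 6: the conditions.** The total mass of $X_{s2}$ gives $b_w\ge E_w(\theta)+h_2+b_w\pi$. Together with (12), (13) and $\theta+d\le B$, this proves (9).

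Either $h_2=B$ or $\pi=0$, so (13) gives $h_2\ge\min\{B,\eta(\theta)\}$. By (12), the left side of (8) is therefore at most the right side. Suppose it is strictly smaller. Then $P(X_{w1}=0)>0$, so $z=0$. Also $h_2>\min\{B,\eta(\theta)\}$, so $\theta+d<\eta(\theta)<h_2\le B$ and $\omega=0$. Now (13) gives $h_2\le\eta(\theta)$, a contradiction. Thus (8) holds.

Finally, $\theta>0$, $E_s(\theta)>0$ and $\eta(\theta)>\eta(0)$. So (8) and (9) imply (7), and (iii) holds. ∎

### Proof of Lemma 8

By (8), $h_2=\max\{B-(a_s-b_s),\ \min\{B,\eta(\theta)\}\}$. Hence $\theta+d\le h_2\le B$.

We first check that the remaining masses are nonnegative. For $w$, the remainder is $0$ on item 2 and $(a_s-B-E_s(\theta))/a_s\ge0$ on item 1. For $s$ on item 2, nonnegativity is the second inequality in (9).

For $s$ on item 1, note that (13) holds with $\omega=0$. So her mass on $[0,B-\theta]$ on item 1 equals her mass on $[\theta+d,B]$ on item 2. By the form of $e_w$, her mass on $(B-\theta,B)$ on item 1 equals her mass on $(d,d+\theta)$ on item 2. Her remainder on item 1 is therefore $P(X_{s2}\le d)\ge0$. This also shows that $\Psi_s(d)=0$.

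Next we check the atoms. If $z>0$, then $h_2>\eta(\theta)$. So $E_s(\theta)=a_s-B$, and $w$ has no atom at $0$. If $\pi>0$, then $h_2<\eta(\theta)$, so $h_2=B<b_s$. Also $a_s>B$ by tightness.

By (5), $\Psi_s$ vanishes on $[d,d+\theta)$ and is nondecreasing on $[d,h_2)$. By (6), $\Psi_w$ vanishes on $[0,\theta)$ and is nondecreasing on $[0,h_2)$. Both functions are nonnegative for $\tau\ge h_2$, and $\Psi_s\ge0$ on $[0,d)$. So Lemma 6 applies. ∎

### Proof of Theorem 1

**Case (1).** Take $h_j=L_j$ and $e_s=e_w=0$. The single-item marginals satisfy the conditions on atoms in Lemma 6, so it remains to show that $\Psi_i\ge0$.

Each bid of $w$ is stochastically at most a uniform variable on $[0,B]$, which gives $\Psi_w\ge0$. For $s$, only $d\le\tau<B$ needs checking, and there is nothing to check if $d\ge B$. Put $t=B_s-\tau\le B$. We have

$$P(X_{s2}\le\tau)\ge\min\{1,\tau/b_w\},\qquad P(X_{s1}<t)\ge\min\{1,t/a_w\}.$$

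If $a_s\le B$, then $P(X_{s1}\ge t)\le(\tau-d)/a_w\le\tau/b_w$, and so $\Psi_s(\tau)\ge0$. In the remaining non-tight games, $b_w\le\eta(0)$ or $b_s\le\min\{B,\eta(0)\}$. In both cases,

$$P(X_{s2}>\tau)\le\frac{(\eta(0)-\tau)_+}{b_w}=\Big(\frac B{a_w}-\frac{\tau-d}{b_w}\Big)_+\le\frac t{a_w}.$$

Again $\Psi_s(\tau)\ge0$. This proves existence.

For uniqueness, Lemma 7 gives $e_s=e_w=0$. If $h_j<L_j$, both players would have an atom at $0$, so $h_j=L_j$. If $v_{sj}>B$, then $w$ has an atom at $0$, and any remaining mass of $s$ is at $B$. If $v_{sj}<B$, then $h_j<B$, and it is at $0$.

**Case (2).** Here $a_w=b_w=v>B+d$, $a_s\ge b_s>B$ and $d<B$. Suppose first that $b_s\le B+E_s(B-d)$. Then $\kappa_s>1$, and (8) reads $E_s(\theta)=b_s-B$. Both inequalities in (9) hold, so Lemma 8 applies.

Suppose now that $b_s>B+E_s(B-d)$. Take $h_1=h_2=B$, and write $B=Nd+r$ with an integer $N\ge1$ and $0<r\le d$. Let $e_w$ have an atom of size $\omega=(v-B-d)/(N+1)$ at each of the $N$ points $r,r+d,\dots,B-d$. On each item, let $s$ put her remaining mass $(d+\omega)/v$ at $B$. For $d\le\tau<B$,

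$$v\Psi_s(\tau)=e_w((\tau-d,\tau])-\omega=0.$$

For $\zeta\ge0$, let $\nu_s$ be Lebesgue measure on $(0,d]$, and extend it to $(0,B)$ by

$$\nu_s(A+d)=\kappa_s\nu_s(A)+\frac\zeta r\,|A\cap(0,r)|\qquad\text{for }A\subset(0,B-d).$$

It has a density of at least one, so $e_s(A)=\nu_s(A)-|A|$ is an atomless measure on $(d,B)$. The quantity $\zeta/\kappa_s+\nu_s((0,B))$ is continuous and unbounded in $\zeta$. At $\zeta=0$ it equals $B+E_s(B-d)<b_s$. Choose $\zeta$ so that it equals $b_s$.

Let $w$ put her remaining mass at $0$. This mass is $\zeta/a_s$ on item 2. It is nonnegative on item 1 because $\nu_s((0,B))\le b_s\le a_s$. For $0\le\tau\le B-d$,

$$a_s\Psi_w(\tau)=\zeta+\kappa_s\nu_s((0,\tau])-\nu_s((d,\tau+d))=\zeta(1-\tau/r)_+ .$$

By (6), $\Psi_w$ is nondecreasing on $[B-d,B)$. So it is nonnegative and vanishes at the atoms of $e_w$. Lemma 6 applies.

**Cases (3) and (4).** Tightness excludes (i) and (ii) in Lemma 7. This proves Case (3) and the necessity in Case (4). Lemma 8 gives sufficiency.

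If $\theta<B-d$, the proof of Lemma 7 gives $\omega=0$ and determines $h_1$, $h_2$, $e_s$ and $e_w$. If $h_2<B$, then $\pi=0$. If $h_2=B$, then (12) gives $a_sP(X_{w1}=0)=a_s-b_s>0$, so $z=0$. In both cases (13) determines $z$ and $\pi$, and the total masses determine the other atoms. ∎

### Proof of Theorem 2

The second statement is Theorem 3, Case (1), with $n=2$. Its proof in Appendix C does not use Theorem 2.

For the first statement, label the players so that $v_{11}\ge v_{12}$ and $v_{22}\ge v_{21}$. Thus player $i$ weakly prefers item $i$. Call an item *capped* if both of its values exceed $B$. Let

$$X_{io}=(L_o-v_{oo}U)_+,\qquad X_{ii}=\begin{cases}\min\{B,v_{oi}U\}&\text{if item $i$ is capped},\\ (L_i-v_{oi}(1-U))_+&\text{otherwise.}\end{cases}$$

In the capped case, $X_{io}\le(B-v_{oi}U)_+$. In the other case, the two bids are at most $B(1-U)$ and $BU$. So the strategies are feasible, and they have no common atoms.

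If item $i$ is capped, then $G_{oi}=0$ on $[0,B)$. Every other $G_{ij}$ equals its maximum $v_{ij}-L_j$ throughout $[0,L_j]$. Hence the only deviation to check is that $o$ bids $B$ on a capped item $i$. This earns

$$\tfrac12(v_{oi}-B)+\tfrac12(v_{oo}-L_o)\le v_{oo}-L_o=u_o.\qquad∎$$

## C Missing proofs in Section 5

### Proof of Proposition 1

A budget must cover each bid and the expected total, which gives necessity.

For sufficiency we use Proposition 4 of Perchet et al. [2022], which builds on Wang and Wang [2016]. It states that finitely many laws $(1-p_j)\delta_0+p_j\mathrm{Unif}[0,\ell_j]$ can be coupled to have a constant sum if $\max_j\ell_j\le\frac12\sum_jp_j\ell_j$.

Take $p_j=\ell_j/v_{oj}$. Add dummy laws of the same form on $[0,\max_j\ell_j]$ until the means sum to $B_i$. Couple all the laws and discard the dummies. The resulting strategies are feasible and have no common atoms. Each $G_{ij}$ equals its maximum $v_{ij}-\ell_j$ on $[0,\ell_j]$, so they form an equilibrium. ∎

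### Proof of Lemma 9

By Lemma 2, player $i$ has best responses with $x_1$ zero or arbitrarily small. Hence $u_i\le\gamma_i+\sum_{k\ge2}M_{ik}=\gamma_i+b_i-h$.

If $h<B$, then $T_i<B_i$, and (1) gives $G_{i1}(t)+\sum_{k\ge2}M_{ik}\le u_i$ for $0\le t<B_i-T_i$. The three claims follow. ∎

### Proof of Theorem 3

Let $\mathbf c=(B,0,\dots,0)$. Note that $D+\beta\le\min_ia_i$. The right endpoint in Case (2) lies strictly between $D/2$ and $D$, because $1/2<a_i/(a_i+b_i)<1$.

**Necessity.** Fix an equilibrium with $D/2<B<D+\beta$. In Case (2), assume also the stated upper bound on $B$. We show that the values of the items $k\ge2$ are proportional and that (10) holds. This proves necessity in Case (1) and non-existence in Case (2).

Put $\alpha_i=P(X_i=\mathbf c)$ and $p_i=1-\alpha_i$. Ties at $B$ on item 1 and all ties at $0$ are split evenly. The deviation to $\mathbf c$ therefore gives

$$u_i\ge a_i-\tfrac12(a_i-b_i)\alpha_o-B>b_i-B.\tag{14}$$

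*Step 1: ties at zero.* Suppose that $i$ has an atom at $B$ on an item $k\ge2$. If $o$ has no atom at $0$ on item 1, this vector earns at most $b_i-B$, contrary to (14). Otherwise, move a small amount from item $k$ to item 1. In the limit this gains $a_iP(X_{o1}=0)/2$ and loses $v_{ik}P(X_{ok}=B)/2$, which is less.

So there is no such atom, and all bids on item $k$ lie in $[0,h_k]$. By Lemma 1(c), almost surely no vector other than $\mathbf c$ is tied at level $0$. In particular, $0$ is not a common atom on item 1, so $\gamma_1=0$ or $\gamma_2=0$.

*Step 2: Lemma 9 applies.* Suppose $p_o=0$. Then every vector other than $\mathbf c$ gives player $i$ less than $b_i$, and the supremum of these utilities is $b_i$. So both players play $\mathbf c$, and $(a_i+b_i)/2-B\ge b_i$ for both. This contradicts $B>D/2$. Thus $p_1,p_2>0$.

For a player with $\gamma_i=0$, Lemma 9 and (14) give $h<B$. All the conclusions of Lemma 9 now hold.

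*Step 3: the densities are constant.* Let $t_k=\max\{t_{1k},t_{2k}\}$ and $T=\sum_{k\ge2}t_k\le h<B$. We claim that $T=0$. Suppose $T>0$.

If $h_1<B-T$, then almost every vector other than $\mathbf c$ has $x_k\ge t_{ik}$ for all $k\ge2$. But some $t_{ik}$ is positive, and Lemma 2 puts mass on $(0,t_{ik})$. So $h_1\ge B-T$. Put $r_i=P(X_{i1}<B-T)$. Since $G_{i1}$ is constant on $[0,B-T)$,

$$\gamma_i=a_ir_o-(B-T).$$

With probability at least $r_i$, the vector $X_i$ is maximal on all items $k\ge2$. For each such $k$, some player $i$ therefore has $P(X_{ik}>t_k)\ge r_i$, as follows.

- If a player has an atom at $t_k$, let $i$ be her opponent. A typical bid of $i$ at or below $t_k$ is not maximal.
- If neither player has an atom at $t_k$, take $i$ with $t_{ik}=t_k$.

As $G_{ok}$ is constant on $[t_k,h_k]$, we get $h_k-t_k=v_{ok}P(X_{ik}>t_k)\ge v_{ok}r_i$. Hence

$$h-T\ge\mu:=\sum_{k\ge2}\min\{v_{1k}r_2,\ v_{2k}r_1\}.$$

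Lemma 9 now gives $u_i\le a_ir_o+b_i-\mu-B$. Combine this with (14) and $\alpha_o\le1-r_o$. For both players,

$$\tfrac12(a_i-b_i)(1-r_o)\le b_ir_o-\mu.\tag{15}$$

In Case (1), proportionality gives $\mu=b_ir_o$ for some $i$. Then (15) forces $r_o=1$, so $h\ge T+b_i$. This contradicts $h\le b_i$.

In Case (2), take $i$ with $\gamma_i=0$. Then $r_o<B/a_i$, while (15) gives $r_o\ge(a_i-b_i)/(a_i+b_i)$. This contradicts the bound on $B$.

Thus $T=0$. By Lemmas 2 and 9, each $X_{ij}$ has density $1/v_{oj}$ on $(0,h_j)$. Its remaining mass is at $0$, apart from the atom $\alpha_i$ at $B$ on item 1.

*Step 4: the atoms.* If $\alpha_1=\alpha_2=0$, both players have an atom at $0$ on item 1, because $h_1\le B<\min_ia_i$. This contradicts Step 1.

Suppose $\alpha_i>0=\alpha_o$. The bid $B$ is untied for $i$, so it is a record and $h_1=B$. Player $o$ has an atom at $0$ on item 1. So $i$ has none, $\gamma_o=0$ and $\alpha_i=1-B/a_o$. On each item $k\ge2$, player $i$ has an atom at $0$. So $o$ has none, and $h_k=v_{ik}$. Thus $u_o=b_o-b_i$, while $\mathbf c$ gives $o$ the utility $\frac12(a_o-B)+\frac12(b_o-b_i)$. It follows that $B\ge a_o-b_o+b_i\ge D+\beta$, a contradiction.

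Hence $\alpha_1,\alpha_2>0$. By Step 1, almost every vector other than $\mathbf c$ is positive on all items $k\ge2$. So $h_k=v_{1k}p_2=v_{2k}p_1$, and these values are proportional. Put $\rho=h=b_1p_2=b_2p_1\in(0,\beta)$. Since $0$ is not a common atom on item 1, we have $h_1=\min_ia_ip_o=\kappa\rho$. Equating $\gamma_i+b_i-h$ with the utility of $\mathbf c$ gives

$$a_ip_o-\kappa\rho+b_i\alpha_o=a_ip_o+\tfrac12(a_i+b_i)\alpha_o-B.\tag{16}$$

As $\alpha_o=(b_i-\rho)/b_i$, this is (10).

**Sufficiency in Case (1).** There are four possibilities.

*$B\le D/2$.* Both players play $\mathbf c$ and earn $(a_i+b_i)/2-B\ge b_i$. Every deviation earns less than $b_i$.

*$B\ge\min_ia_i$.* Here $\sum_{k\ge2}\ell_k<\ell_1\le B$, so Proposition 1 applies.

*$D+\beta\le B<\min_ia_i$.* Let $o$ attain the minimum in $D$. Since $D+\beta<a_o$, we have $\beta=b_i<b_o$. By proportionality, $v_{ik}<v_{ok}$ for all $k\ge2$. Let

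$$X_{i1}=\min\{B,a_oU\},\quad X_{ik}=(v_{ik}-v_{ok}U)_+,\qquad X_{o1}=(B-a_iU)_+,\quad X_{ok}=v_{ik}U.$$

If $U\le b_i/b_o$, player $i$ spends at most $b_i+DU\le B$. Otherwise she bids only on item 1. Player $o$ spends at most $B(1-U)+b_iU\le B$. There are no common atoms.

Player $i$ attains the maximum of every $G_{ij}$. Player $o$ earns $b_o-b_i$, which is the most that any vector other than $\mathbf c$ can earn. The vector $\mathbf c$ gives her $\frac12(a_o-B+b_o-b_i)\le b_o-b_i$.

*$D/2<B<D+\beta$ and (10) holds.* Put $p_i=\rho/b_o$ and $\alpha_i=1-p_i$. Player $i$ plays $\mathbf c$ with probability $\alpha_i$. Otherwise she plays

$$X_{i1}=(\kappa\rho-\kappa_o\rho U)_+,\qquad X_{ik}=\rho\,\frac{v_{ik}}{b_i}\,U.$$

These bids sum to at most $\kappa\rho<B$. Every vector other than $\mathbf c$ earns at most the left side of (16), and these bids attain it almost surely. The vector $\mathbf c$ earns the right side of (16). The two sides are equal by (10). ∎

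### Proof of Theorem 4

All inequalities in (11) are strict, so the set is open. To find a point in it, first choose $B$, $v_{w2}$, $d$, $v_{w1}$ and $v_{s1}>B$. Then take $v_{s2}$ large. For $k\ge3$, take $v_{sk}$ small and $v_{wk}$ smaller still.

Suppose that (11) holds and that an equilibrium exists. We have $h\le v_{w2}+\delta<B/2$, so Lemmas 3 and 9 apply.

**Step 1: $X_{s2}$ is uniform on $[0,v_{w2}]$.** We have $P(X_{w1}<B/2)\ge q$. This follows from Lemma 2 if $h_1\ge B/2$, and the probability is one otherwise. By Lemma 9, with probability at least $q$ the vector $X_w$ is maximal on all items $k\ge2$.

Player $s$ has best responses with $x_2$ arbitrarily small. Hence

$$\sum_{k\ge2}M_{sk}\le u_s\le v_{s1}+G_{s2}(0)+\sum_{k\ge3}M_{sk}.$$

This gives $v_{s2}P(X_{w2}>0)\le v_{s1}+h_2$, so $P(X_{w2}>0)<q$. Therefore $w$ has an atom at $0$ on item 2, and this bid is maximal. Player $s$ has no atom there, so $M_{w2}=0$. Thus $h_2=v_{w2}$ and $G_{w2}=0$ on $[0,h_2]$, as claimed.

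**Step 2: bounds for the items $k\ge3$.** Let $Q$ be the probability that $X_s$ fails to be maximal on some item $k\ge3$.

Fix $k\ge3$. Player $w$ bids at least $t_{wk}$ with probability at least $q$. So a typical bid $x_k\le t_{wk}$ of $s$ earns at most

$$v_{sk}(1-q/2)<v_{sk}-v_{wk}\le M_{sk},$$

and it is not maximal. It follows that $M_{wk}=G_{wk}(t_{wk})\le v_{wk}Q$. Bids below $t_{sk}$ are not maximal either, so Lemma 2 gives $t_{sk}\le v_{wk}Q$. Summing over $k\ge3$, and using $M_{w2}=0$, we obtain

$$\sum_{k\ge3}t_{sk}\le\delta Q,\qquad u_w\le\gamma_w+\delta Q.$$

By (1), $G_{w1}\le\gamma_w+\delta Q$ on $[0,B)$. Also $G_{w1}\ge\gamma_w$ on $[0,h_1]$. Hence

$$v_{w1}P(r\le X_{s1}<B)\le B-r+\delta Q\qquad(0<r\le B).\tag{17}$$

**Step 3: $Q=0$ and $T_s\le d$.** Let $y=(T_s-d)_+$ and $R=P(B-y\le X_{s1}<B)$. By Lemma 9, a best response of $s$ that is not maximal on some item $k\ge2$ has $x_1\ge B-y$.

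A best response with $d<x_2<t_{s2}$ is not maximal on item 2, and it has $x_1<B$. By Step 1, $(t_{s2}-d)_+\le v_{w2}R$. Thus

$$y\le v_{w2}R+\delta Q.$$

A best response with $x_1=B$ and $x_2<d-\delta Q$ is maximal on all items $k\ge3$, because $s$ could afford to bid just above every such $t_{sk}$. Since $x_1=B$ forces $x_2\le d$, Step 1 gives $Q\le R+\delta Q/v_{w2}$. So $Q\le2R$.

Now (17) gives

$$v_{w1}R\le y+\delta Q\le(v_{w2}+4\delta)R\le BR.$$

As $v_{w1}>2B$, we get $R=Q=y=0$.

**Step 4: a profitable deviation.** By (17), $P(0<X_{s1}<B)\le B/v_{w1}<1/2$. Also $P(X_{s1}=B)\le P(X_{s2}\le d)<1/2$. So $s$ has an atom at $0$ on item 1, and $w$ has none. Thus $\gamma_s=0$ and $u_s=\sum_{k\ge2}M_{sk}$.

Since $T_s\le d$, Lemma 9 gives $G_{s1}\le0$ on $[0,B)$. Player $s$ wins a tie at $B$ on item 1. So the maximum of $g_{s1}$ is $m=v_{s1}-B$, attained at $B$.

By Step 1, there are best responses with $x_2$ increasing strictly to $d$. They give

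$$u_s\le m+G_{s2}(d-)+\sum_{k\ge3}M_{sk},$$

that is, $G_{s2}(d-)\ge M_{s2}-m$. We also have $G_{s2}(d)=M_{s2}$, because $t_{s2}\le d<h_2$. A tie at $d<L_2$ is split evenly, so $g_{s2}(d)\ge M_{s2}-m/2$. The feasible vector $(B,d,0,\dots,0)$ therefore earns at least

$$M_{s2}+\frac m2>M_{s2}+\sum_{k\ge3}v_{sk}\ge u_s.$$

This contradicts equilibrium. ∎
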